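\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\def\ba{\mathbf a}\def\bd{\mathbf d}\def\bff{\mathbf f}\def\bg{\mathbf g}
\def\bq{\mathbf q}\def\br{\mathbf r}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}\def\bo{\boldsymbol\omega}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bG{\mathbf G}\def\bI{\mathbf I}\def\one{\mathbf 1}
\def\cD{\mathcal D}\def\cJ{\mathcal J}\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cU{\mathcal U}
\def\E{\mathbb E}\def\C{\mathbb C}\def\SSD{\mathcal V_{\rm SSD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Correlation Statistics of Random Phase-Rotated Ensembles and Sharp Support Detection Thresholds for OMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many random phase-rotated (RPR) measurements orthogonal matching pursuit (OMP) needs for support detection (SD) of a $K$-sparse signal in dimension $N$. For the worst signal and any fixed error probability, the number is
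\[
\frac{\ln N}{R_K}-2K\sqrt{\ln N\cdot\ln\min\{K,\sqrt{\ln N}\}}+O(K\sqrt{\ln N}),
\]
uniformly in $2\le K\le N/2$, where $R_K>1/K$ is an explicit rate defined through a Bessel function. For fixed $K$, we also find the limiting error probability throughout the transition, and show that it is largest for signals with equal magnitudes.
\end{abstract}

\section{Introduction}
A network of phase shifters can only realize measurement matrices whose entries have constant modulus. The basic random model for this constraint is the random phase-rotated (RPR) ensemble, in which the phases are independent and uniform. For support detection (SD) by orthogonal matching pursuit (OMP) with this ensemble, the main theorem of Duan, Kim, Dai, and Perrins \cite[Theorem 2]{Duan} guarantees error probability at most $\epsilon$ when
\begin{equation}\label{old}
M\ge gK^2\ln\frac{KN}{\epsilon\sqrt{1-2/g}},\qquad g>2.
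\end{equation}
Here $M$ is the number of measurements, $N$ is the dimension, and $K$ is the sparsity.

More is known for real ensembles. Tropp and Gilbert \cite{TG} proved that $O(K\ln N)$ Gaussian or Bernoulli measurements suffice, and their method gives the same order for RPR matrices. It was developed further for sub-Gaussian designs in \cite{Joseph} and for signals with unequal magnitudes in \cite{Wen}. The best asymptotic guarantee that we know for arbitrary magnitudes is due to Fletcher and Rangan \cite{FR}: when $K\to\infty$, $(2+o(1))K\ln(N-K)$ real Gaussian measurements suffice, under a mild restriction on the dynamic range. Counting real dimensions, this corresponds to $K\ln N$ complex measurements. These are all sufficient conditions. In the other direction, Su \cite{Su} located the first false selection of forward stepwise regression for Gaussian designs with $M=O(K)$, far below the threshold of exact detection.

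In this paper, we replace \eqref{old} by matching sufficient and necessary conditions, and find that the threshold lies below $K\ln N$ for two separate reasons. First, the correlations of an RPR column have a non-Gaussian large deviation rate. This lowers the leading constant from $K$ to $1/R_K$. Second, OMP uses the largest correlation on the support, which exceeds the typical one. This gives a negative second-order term, valid for every signal, which equals $-K\sqrt{2\ln N\ln\ln N}$ once $K\ge\sqrt{\ln N}$. For fixed $K$, the regime emphasized in \cite{Duan}, we obtain the exact limit of the worst-case error probability.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\one$ is the all-ones vector.

\section{Correlation Statistics}
An RPR matrix with $M$ rows has independent entries $e^{j\Theta}/\sqrt M$, with $\Theta$ uniform on $[0,2\pi)$. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on the unit circle, and put
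\[
\varphi(s)\triangleq\ln I_0(s)=\ln\E e^{s\Re\xi_1},
\]
where $I_0$ is the modified Bessel function. Then $\varphi$ is smooth and even, $0<\varphi''\le1$, and $\varphi'$ increases from $0$ to $1$ on $[0,\infty)$. Bessel's equation reads
\begin{equation}\label{bessel}
(s\varphi'(s))'=s\,(1-\varphi'(s)^2).
\end{equation}
Integrating it gives the upper bound below, and substituting that bound back gives the lower one:
\begin{equation}\label{phi}
s/2-s^3/16\le\varphi'(s)<s/2,\qquad \varphi(s)<s^2/4\qquad(s>0).
\end{equation}

We begin with the correlation between an RPR column and a fixed vector.

\begin{lemma}\label{L1}
Let $\ba\in\C^M$ be an RPR column, let $\br\ne\mathbf 0$ be fixed, and put $\Lambda(\lambda)=\frac1M\sum_m\varphi(\lambda\sqrt M|r_m|)$. Let $\lambda,\gamma>0$ and $H(\lambda)=\lambda\gamma-\Lambda(\lambda)$.
\begin{enumerate}
\item[(a)] $\Pr(|\ba^*\br|\ge\gamma)\le C\sqrt{1+M\lambda\gamma}\,e^{-MH(\lambda)}$. In particular,
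\begin{equation}\label{gauss}
\Pr(\sqrt M|\ba^*\br|\ge s\|\br\|)\le C(1+s)e^{-s^2},\qquad s>0.
\end{equation}
\item[(b)] If $H'(\lambda)=0$, $\sqrt M\|\br\|_\infty\le\beta$, and $\sigma\triangleq\sqrt{M\Lambda''(\lambda)}\ge25\beta$, then
\[
\Pr(|\ba^*\br|>\gamma)\ge(\beta/\sigma)\,e^{-25\lambda\beta}e^{-MH(\lambda)}.
\]
\item[(c)] $\E\exp(\theta M|\ba^*\br|^2/\|\br\|^2)\le(1-\theta)^{-1}$ for $0<\theta<1$.
\end{enumerate}
\end{lemma}
\quad\textit{Proof:} See Appendix \ref{A1}.

The vectors $\br$ that arise in OMP are combinations of $K\ge2$ RPR columns. For $\bw\in\C^K$, we therefore define
\[
\Phi(\bw)\triangleq\E\varphi\Big(\Big|\sum_{k=1}^Kw_k\xi_k\Big|\Big),\qquad F(\lambda)\triangleq\Phi(\lambda\one),\qquad W\triangleq\sum_{k=1}^K\xi_k,
\]
and the rate
\begin{equation}\label{rate}
R_K\triangleq\max_{\lambda\ge0}\{\lambda-F(\lambda)\}=\max_{\lambda\ge0}\big\{\lambda-\E\ln I_0(\lambda|W|)\big\}.
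\end{equation}
Part (b) of the next lemma is the reason why equal magnitudes are extremal.

\begin{lemma}\label{L2}
(a) The maximum in \eqref{rate} is attained at a unique $\lambda_K$. It satisfies $F'(\lambda_K)=1$ and
\[
\frac2K\le\lambda_K\le\frac2K+\frac C{K^2},\qquad
\frac1K<R_K\le\frac1K+\frac C{K^2},\qquad
F''\ge cK\ \text{ on }[0,2\lambda_K].
\]
(b) Let $0\le\lambda\le2\lambda_K$, $\|\bw\|_\infty\le1$, and $D=\lambda^2(K-\|\bw\|^2)/4$. Then
\[
\max\{c,1-C/K\}\,D\le F(\lambda)-\Phi(\lambda\bw)\le D.
\]
\end{lemma}
\quad\textit{Proof:} See Appendix \ref{A2}.

\begin{remark}
The rate $R_K$ is the generalized mutual information \cite{Ganti} of the channel $\xi_1\mapsto W$ under correlation decoding. The analogy between SD and multiple-access communication appears in \cite{Jin}.
\end{remark}

Now let $\bB=[\ba_1,\ldots,\ba_K]$ be an $M\times K$ RPR matrix, and set
\[
\bG=\bB^*\bB,\qquad\delta=\|\bG-\bI\|,\qquad\bz=(\bG-\bI)\one,\qquad
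\hat\Phi(\bw)=\frac1M\sum_{m=1}^M\varphi\big(\sqrt M|(\bB\bw)_m|\big).
\]
For a confidence parameter $u\ge1$, we write
\[
L=\frac MK,\qquad\kappa=\min\{K,\sqrt L\},\qquad h=\sqrt{\ln\kappa},\qquad
\eta=\frac h{\sqrt L},\qquad\rho=\frac u{\sqrt L}.
\]
Note that $\eta^2\le\rho$ and $\eta/K\le\rho$. The next two lemmas assume
\begin{equation}\label{standing}
L\ge C_0u^2.
\end{equation}
The absolute constant $C_0$ is large, and the constants $C,c$ do not depend on it. Thus $\rho$ and $\eta$ may be taken as small as needed.

\begin{lemma}\label{L3}
With probability at least $1-Ce^{-u^2}$, the following event $\cD$ occurs: $\delta\le C\rho\le1/10$, and
\[
|\hat\Phi(\bw)-\Phi(\bw)|\le C\rho/K\quad\text{for all }\|\bw\|\le3\lambda_K\sqrt K.
\]
Moreover, all $\bw,\bw'\in\C^K$ satisfy
\begin{equation}\label{lip}
|\Phi(\bw)-\Phi(\bw')|\le\tfrac14(\|\bw\|+\|\bw'\|)\|\bw-\bw'\|.
\end{equation}
\end{lemma}
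\quad\textit{Proof:} See Appendix \ref{A3}.

The second-order term comes from the large coordinates of $\bz$, which we control from both sides.

\begin{lemma}\label{L4}
(a) With probability at least $1-e^{-u^2}$, every index set $\cJ$ with $|\cJ|\ge K/\kappa$ satisfies $\|\bz_\cJ\|\le\sqrt{|\cJ|}\,(\eta+3\rho)$.

(b) There is an absolute constant $C_1\ge4$ with the following property. If $h\ge C_1u$ and $\cU$ is a fixed set of $\lceil K/h^2\rceil$ indices, then with probability at least $1-Ce^{-u^2}$, more than $10\eta K$ indices $k\in\cU$ satisfy $\Re z_k\ge\eta-C\rho$.
\end{lemma}
\quad\textit{Proof:} See Appendix \ref{A4}.

\section{Support Detection Thresholds for OMP}
We now turn these statistics into two-sided bounds on the probability of SD.

\subsection{Measurement Model and Algorithm}
Let $\by=\bA\bx$, where $\bA\in\C^{M\times N}$ is an RPR matrix. The signal $\bx$ is fixed and has support $\cS$ of size $K\le M$. We call $\bx$ \emph{flat} if its nonzero entries have equal moduli. We assume $K\ge2$, since for $K=1$ two measurements succeed almost surely.

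OMP starts from $\cS_0=\emptyset$ and $\br_0=\by$. It forms $\cS_{t+1}$ by adding to $\cS_t$ the index $n\notin\cS_t$ that maximizes $|\ba_n^*\br_t|$, taking the smallest index in a tie. The residual $\br_{t+1}$ is the component of $\by$ orthogonal to the columns indexed by $\cS_{t+1}$. Successful SD is the event $\SSD=\{\cS_K=\cS\}$.

Let $M_{\min}(N,K,\epsilon)$ be the least $M_0\ge K$ such that $\Pr(\SSD)\ge1-\epsilon$ for every $M\ge M_0$ and every $\bx$ with $K$ nonzero entries. This is the best value that can replace the right hand side of \eqref{old}.

\subsection{Performance Guarantee and Its Converse}
Our main result is nonasymptotic and places no restriction on the magnitudes.

\begin{theorem}\label{T1}
There is an absolute constant $C_*$ such that the following holds for $2\le K\le N/2$, $M\ge K$, and $\epsilon\in(0,1)$. Put
\[
\Delta\triangleq\sqrt{MR_K}-\sqrt{\ln N}+\sqrt{\ln\min\{K,\sqrt{\ln N}\}}.
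\]
\begin{enumerate}
\item[(a)] If $\Delta\ge C_*\sqrt{\ln(2/\epsilon)}$, then $\Pr(\SSD)\ge1-\epsilon$ for every $\bx$.
\item[(b)] If $\Delta\le-C_*\sqrt{\ln(2/\epsilon)}$ and $M\ge C_*K\ln(2/\epsilon)$, then $\Pr(\SSD)\le\epsilon$ for every flat $\bx$.
\end{enumerate}
Consequently, for fixed $\epsilon$ and $N\to\infty$, uniformly in $2\le K\le N/2$,
\begin{equation}\label{main}
M_{\min}=\frac{\ln N}{R_K}-2K\sqrt{\ln N\cdot\ln\min\{K,\sqrt{\ln N}\}}+O_\epsilon(K\sqrt{\ln N}).
\end{equation}
\end{theorem}
\quad\textit{Proof:} See Appendix \ref{A5}.

For $K\ge\sqrt{\ln N}$, Lemma \ref{L2} reduces \eqref{main} to
\[
M_{\min}=K\big(\ln N-\sqrt{2\ln N\ln\ln N}+O_\epsilon(\sqrt{\ln N})\big).
\]

For fixed $K$, the last two terms of \eqref{main} have the same order, and we can evaluate their sum. Define
\[
\iota_k\triangleq\lambda_K\Re(\bar\xi_kW)-\varphi(\lambda_K|W|),\qquad k=1,\ldots,K,
\]
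so that $\E\iota_k=R_K$. Let $(Z_1,\ldots,Z_K)$ be the centered Gaussian vector with the covariance of $(\iota_1,\ldots,\iota_K)$, and put $\Psi_K(\tau)=\Pr(\max_kZ_k\le\tau)$. The next theorem is in the spirit of second-order coding rates for mismatched decoders \cite{Scarlett}.

\begin{theorem}\label{T2}
Fix $K\ge2$, and let $M,N\to\infty$ with $(\ln N-MR_K)/\sqrt M\to\tau\in\mathbb R$. Then
\[
\sup_{\bx}\big(1-\Pr(\SSD)\big)\longrightarrow\Psi_K(\tau),
\]
and flat signals attain this limit. For $\epsilon\in(0,1)$, the equation $\Psi_K(\tau_\epsilon)=\epsilon$ has a unique solution, and
\begin{equation}\label{fixedK}
M_{\min}=\frac{\ln N}{R_K}-(\tau_\epsilon+o(1))\sqrt{\frac{\ln N}{R_K^3}}.
\end{equation}
\end{theorem}
\quad\textit{Proof:} See Appendix \ref{A6}.

\begin{remark}\label{Rg}
Suppose instead that $\bA$ has independent $\mathcal{CN}(0,1/M)$ entries, with columns not renormalized. Let $K$ be fixed and $\bx$ flat. Given $\bA_\cS$, a column outside $\cS$ beats all columns in $\cS$ at the first iteration with probability $\exp(-M\|\bA_\cS^*\by\|_\infty^2/\|\by\|^2)$. By the law of large numbers, $\|\bA_\cS^*\by\|_\infty^2/\|\by\|^2\to1/K$. Hence, if $M\sim\alpha\ln N$ with $1/R_K<\alpha<K$, the success probability tends to one for RPR matrices and to zero for these Gaussian matrices.
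\end{remark}

Since $C_*$ is not computed, we also record a bound with numerical constants. It only combines Lemma \ref{L1} with the methods of \cite{TG} and \cite{AW}.

\begin{theorem}\label{T3}
For every $\bx$, $\Pr(\SSD)\ge1-4K^2N\big(1-\frac1{2K}\big)^M$. In particular, $M\ge2K\ln(4K^2N/\epsilon)$ ensures $\Pr(\SSD)\ge1-\epsilon$.
\end{theorem}
\quad\textit{Proof:} See Appendix \ref{A7}.

This requirement is below \eqref{old} for all $K\ge2$ and $N\ge4$, because $4K^2N/\epsilon\le(KN/\epsilon)^K$.

\section{Numerical Evaluation}
The values here come from evaluating the formulas, not from simulation. For $K=2$, we have $\iota_1=\iota_2$, so $\Psi_2$ is a normal distribution function. Quadrature gives $R_2\approx0.665$ and $\mathrm{Var}(\iota_1)\approx0.33$. The threshold therefore grows like $1.50\ln N$. The Gaussian matrices of Remark \ref{Rg} need at least $(2-o(1))\ln N$ measurements, and \eqref{old} asks for more than $8\ln N$.

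For $N=200$, $K=2$, and $\epsilon=0.1$, the guarantee reported in \cite{Duan} is $M=82$, while Theorem \ref{T3} guarantees $M=37$. Solving $\ln N=MR_2+\tau_{0.1}\sqrt M$ gives $M\approx12$, which is an asymptotic estimate and not a guarantee at this size.

\section{Conclusion and Discussion}
The SD threshold of OMP with RPR measurements was determined up to $O(K\sqrt{\ln N})$ for all $2\le K\le N/2$, and up to $o(\sqrt{\ln N})$ for fixed $K$.

The comparison with earlier techniques is as follows. The analysis in \cite{Duan} bounds the least eigenvalue of $\bA_\cS^*\bA_\cS$ through the coherence, which costs a factor $K$. The analyses in \cite{TG,FR} replace the largest correlation on the support by a root mean square, which loses the second term of \eqref{main}. That term reflects a balance. After a small fraction $f$ of a flat support has been detected, the largest remaining correlation has a relative excess of about $\sqrt{\ln(1/f)/L}$, as in the order-statistic picture of \cite{Su}. Meanwhile the residual norm has dropped by a fraction of about $f/2$. The sum of these two advantages is smallest near $f=1/\kappa$, up to logarithmic factors.

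Two limitations remain. We have not identified the remainder in \eqref{main} when $K\to\infty$, and we have only treated noiseless measurements with continuous phases.

\appendices
\section{Proof of Lemma \ref{L1}}\label{A1}
\begin{proof}
Put $X=M\Re(\ba^*\br)$. It is a sum of $M$ independent terms, and $\E e^{\lambda X}=e^{M\Lambda(\lambda)}$.

(a) The law of $\ba^*\br$ is rotation invariant, so $\E I_0(M\lambda|\ba^*\br|)=e^{M\Lambda(\lambda)}$. Restricting the integral that defines $I_0(s)$ to angles of size at most $(1+s)^{-1/2}$ gives $I_0(s)\ge ce^s/\sqrt{1+s}$. Markov's inequality proves the first claim. For \eqref{gauss}, use $\Lambda(\lambda)\le\lambda^2\|\br\|^2/4$ with $\gamma=s\|\br\|/\sqrt M$ and $\lambda=2\gamma/\|\br\|^2$.

(b) We use Cram\'er's change of measure and the Berry--Esseen theorem \cite{BE}. The latter states that, for independent centered $X_m$ with total variance $\sigma^2$, the distribution function of $\sum_mX_m/\sigma$ is within $\sum_m\E|X_m|^3/\sigma^3$ of the standard normal one.

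Under the law with density $e^{\lambda X-M\Lambda(\lambda)}$, the terms of $X$ remain independent, and $X$ has mean $M\gamma$ and variance $\sigma^2$. The centered terms are bounded by $2\beta$, so the Berry--Esseen error is at most $2\beta/\sigma$. The normal density exceeds $0.24$ on $[0,1]$. Hence $\{0<X-M\gamma\le25\beta\}$ has tilted probability at least $(6-4)\beta/\sigma$. On this event the density is at most $e^{MH(\lambda)+25\lambda\beta}$, which proves (b).

(c) Let $Y=\sqrt M\ba^*\br/\|\br\|$. By \eqref{phi}, $\E e^{2\Re(\bar\zeta Y)}\le e^{|\zeta|^2}$ for all $\zeta\in\C$. Averaging over $\zeta\sim\mathcal{CN}(0,\theta)$ gives $\E e^{\theta|Y|^2}\le(1-\theta)^{-1}$.
\end{proof}

\section{Proof of Lemma \ref{L2}}\label{A2}
\begin{proof}
(a) The derivative $F'(\lambda)=\E[|W|\varphi'(\lambda|W|)]$ increases strictly from $0$ to $\E|W|$. By Jensen's inequality, $\E|W|\ge\E|\xi_1+\xi_2|=4/\pi>1$. So $F'=1$ has a unique root $\lambda_K$. From \eqref{phi}, $\E|W|^2=K$, and $\E|W|^4\le2K^2$,
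\[
\lambda K/2-\lambda^3K^2/8\le F'(\lambda)\le\lambda K/2.
\]
Thus $\lambda_K\ge2/K$, and $\lambda_K\le4/K$ for $K\ge8$. It follows that $\lambda_K\le C/K$ for all $K\ge2$, and then $\lambda_K\le2/K+\lambda_K^3K/4\le2/K+C/K^2$. Next,
\[
\frac1K<\frac2K-F\Big(\frac2K\Big)\le R_K\le\lambda_K-\frac{\lambda_K^2K}4+\frac{\lambda_K^4K^2}{32}\le\frac1K+\frac C{K^2}.
\]
For $\lambda\le2\lambda_K$, we have $\lambda|W|\le C$, so $F''(\lambda)=\E[|W|^2\varphi''(\lambda|W|)]\ge cK$.

(b) By \eqref{bessel}, the smooth function $\psi(\zeta)=\varphi(\lambda|\zeta|)$ on $\C$ has Laplacian $\nabla^2\psi=\lambda^2(1-\varphi'(\lambda|\zeta|)^2)$. Let $V$ be uniform on the unit disc and independent of the $\xi_k$. The divergence theorem gives $\frac d{ds}\E\psi(\zeta+s\xi_1)=\frac s2\E\nabla^2\psi(\zeta+sV)$. Since $\Phi$ depends only on the moduli of its arguments,
\[
\frac{\partial\Phi(\lambda\bw)}{\partial|w_k|^2}=\frac{\lambda^2}4\E\big[1-\varphi'(\lambda|Y|)^2\big],\qquad Y=w_kV+\sum_{l\ne k}w_l\xi_l.
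\]
The expectation is at most $1$. It is at least $c$, because $\lambda|Y|\le\lambda K\le C$. It is also at least $1-\lambda^2\E|Y|^2/4\ge1-C/K$. Raising each $|w_k|^2$ to $1$ in turn proves (b).
\end{proof}

\section{Proof of Lemma \ref{L3}}\label{A3}
\begin{proof}
Let $f(s)$ be either $\varphi(s)$ or $s^2/4$, and write $Y_\bw=\sum_kw_k\xi_k$. Since $0\le f'(s)\le s/2$,
\[
\big|f(|Y_\bw|)-f(|Y_{\bw'}|)\big|\le\tfrac14(|Y_\bw|+|Y_{\bw'}|)\,|Y_{\bw-\bw'}|.
\]
The Cauchy--Schwarz inequality gives \eqref{lip}. Put $b=3\lambda_K\sqrt K$. Each $Y_\bw$ has sub-Gaussian norm at most $C\|\bw\|$. On the ball of radius $b$, the difference above therefore has subexponential norm at most $Cb\|\bw-\bw'\|$.

Bernstein's inequality \cite[Theorem 2.8.1]{V} states that an average of $M$ independent centered variables of subexponential norm at most $a$ exceeds $Ca(\sqrt{v/M}+v/M)$ in modulus with probability at most $2e^{-v}$. Let
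\[
Q(\bw)=\frac1M\sum_mf\big(\sqrt M|(\bB\bw)_m|\big)-\E f(|Y_\bw|).
\]
For $i\ge0$, take a $2^{-i}b$-net of the ball with at most $(3\cdot2^i)^{2K}$ points, using $\{\mathbf 0\}$ for $i=0$. For $i\ge1$, at most $e^{CKi}$ pairs from nets $i-1$ and $i$ are within distance $3\cdot2^{-i}b$. Apply Bernstein's inequality to each pair with $v=CKi+i+u^2$, noting that $v/M\le Ci\rho^2$. Except with probability $2e^{-i-u^2}$, the increments of $Q$ over all these pairs are at most $Ci2^{-i}b^2\rho$.

Sum over $i$, and use the continuity of $Q$ and $Q(\mathbf 0)=0$. This gives $|Q|\le Cb^2\rho$ on the ball, except with probability $Ce^{-u^2}$. For $f=\varphi$, this is the bound on $\hat\Phi-\Phi$, since $b^2\le C/K$. For $f=s^2/4$, we have $Q(\bw)=\bw^*(\bG-\bI)\bw/4$, so $\delta\le C\rho$.
\end{proof}

\section{Proof of Lemma \ref{L4}}\label{A4}
\begin{proof}
(a) Given $\ba_k$, the variable $Mz_k$ is a sum of $M(K-1)$ independent uniform phases. Lemma \ref{L1}(c), in that dimension, gives $\E e^{\theta L|z_k|^2}\le(1-\theta)^{-1}$. Take $1-\theta=1/(2+h^2)$. By Markov's inequality, $\sum_ke^{\theta L|z_k|^2}\le Ke^{u^2}(2+h^2)$ with probability at least $1-e^{-u^2}$. On this event, Jensen's inequality and $K/|\cJ|\le e^{h^2}$ give
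\[
\frac{L\|\bz_\cJ\|^2}{|\cJ|}\le\frac{h^2+u^2+\ln(2+h^2)}\theta\le h^2+1+2u^2+2(1+h)\le(h+3u)^2.
\]

(b) Let $n=|\cU|$. Since $K\ge e^{h^2}\ge h^2$, we have $n\le2K/h^2$. For $k\in\cU$, split
\[
z_k=\ba_k^*\by'+z_k',\qquad\by'=\sum_{l\notin\cU}\ba_l,\qquad z_k'=\sum_{l\in\cU\setminus\{k\}}\ba_k^*\ba_l.
\]
Here $Mz_k'$ is a sum of $M(n-1)$ independent uniform phases. The Chernoff bound and \eqref{phi} give
\[
\Pr(\Re z_k'<-2\rho)\le e^{-4\rho^2M/n}\le e^{-2u^2h^2}\le e^{-u^2}/\kappa.
\]
By Markov's inequality, fewer than $K/\kappa$ indices have $\Re z'_k<-2\rho$, except with probability $e^{-u^2}$.

Next, $\E|y_m'|^3\le(\E|y_m'|^4)^{3/4}\le2(K/M)^{3/2}$. By Lemma \ref{L3} and Markov's inequality, except with probability $Ce^{-u^2}$,
\[
\sigma^2\triangleq\frac{\|\by'\|^2}K\ge1-C\rho-\frac2{h^2}\ge\frac12,\qquad
\sum_m|y_m'|^3\le\frac{2e^{u^2}K^{3/2}}{\sqrt M}.
\]
Condition only on a value of $\by'$ with these two properties. The variables $X_k=\sqrt L\,\Re(\ba_k^*\by')$, $k\in\cU$, are then independent and identically distributed. Each is a sum of independent centered terms with total variance $\sigma^2/2$, whose third absolute moments sum to at most $2e^{u^2}/\sqrt M$. The Berry--Esseen theorem and $\sqrt M\ge\kappa=e^{h^2}$ give, for large $C_1$,
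\[
\Pr\big(X_k\ge\sigma(h-4u)\big)\ge\frac1{\sqrt\pi}\int_{h-4u}^{h-3u}e^{-s^2}ds-\frac{Ce^{u^2}}{\sqrt M}
\ge\frac{e^{3uh}/2-Ce^{u^2}}\kappa\ge\frac{e^{2uh}}\kappa.
\]
The number of such $k$ is binomial with mean $\mu\ge e^{uh}K/\kappa\ge e^{u^2}$. By Chebyshev's inequality, it is at least $\mu/2$, except with probability $4e^{-u^2}$.

For large $C_1$, $\mu/2-K/\kappa>10hK/\kappa\ge10\eta K$. So more than $10\eta K$ indices satisfy both $X_k\ge\sigma(h-4u)$ and $\Re z_k'\ge-2\rho$. Finally, $h\rho=u\eta\le u$ gives $\sigma(h-4u)\ge h-Cu$. Each of these indices therefore has $\Re z_k\ge\eta-C\rho$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{A5}
\begin{proof}
Multiplying a column by a fixed phase changes neither its law nor the selections of OMP. We may thus identify $\cS$ with $\{1,\ldots,K\}$ and $\bx$ with a vector of $K$ positive entries. Put $\bB=\bA_\cS$.

Following \cite{TG}, run OMP with its choices restricted to $\cS$. From now on, $\cS_t$ and $\br_t$ refer to this run, which depends only on $\bB$. Set $\bg_t=\bB^*\br_t$ and $\gamma_t=\|\bg_t\|_\infty$. For an independent RPR column $\ba$, define
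\[
p_t=\Pr(|\ba^*\br_t|\ge\gamma_t\mid\bB),\qquad
p=\Pr(|\ba^*\br_t|\ge\gamma_t\text{ for some }t<K\mid\bB).
\]
Define $p_t'$ like $p_t$, with strict inequality. OMP agrees with the restricted run until it first selects outside $\cS$. Hence
\begin{equation}\label{oracle}
1-Np\le\Pr(\SSD\mid\bB)\le\exp\big(-(N-K)\max_{t<K}p_t'\big).
\end{equation}

In Steps 1--4, we assume \eqref{standing} and work on $\cD$. Let $\cT_t=\cS\setminus\cS_t$. We have $\br_t=\bB\bw_t$, where $\bw_t$ agrees with $\bx$ on $\cT_t$. Also, $\bg_t=\bG\bw_t$ vanishes on $\cS_t$. For $t<K$, it follows that
\begin{equation}\label{basic}
\|(\bw_t)_{\cS_t}\|\le\|\bg_t-\bw_t\|\le\delta\|\bw_t\|,\qquad
\gamma_t\ge\frac{(1-\delta)\|\bw_t\|}{\sqrt{K-t}}>0.
\end{equation}
For $t\le t'$, the vector $\br_t-\br_{t'}$ is the projection of $\br_t$ onto the columns in $\cS_{t'}$. As the columns have unit norm,
\begin{equation}\label{proj}
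\|\br_t-\br_{t'}\|^2=\|\br_t\|^2-\|\br_{t'}\|^2\le\frac{\|(\bg_t)_{\cS_{t'}\setminus\cS_t}\|^2}{1-\delta},\qquad
\gamma_t^2\le\|\br_t\|^2-\|\br_{t+1}\|^2.
\end{equation}

\emph{Step 1: the largest correlation on the support.} We show that, outside a further event of probability $Ce^{-u^2}$,
\begin{equation}\label{gain}
\gamma_t\ge(1+\eta-C\rho)\|\bw_t\|/\sqrt K\qquad\text{for all }t<K.
\end{equation}
If $h<C_1u$ or $\eta<\delta$, then $\eta\le C\rho$ and \eqref{basic} suffices. So let $h\ge C_1u$ and $\delta\le\eta$. Let $\cU$ index the $n=\lceil K/h^2\rceil$ largest entries of $\bx$. This set is deterministic, and we assume the conclusion of Lemma \ref{L4}(b) for it.

Fix $t$, and put $\bv=\sqrt K\bw_t/\|\bw_t\|$ and $\bq=\bG\bv$. We must show $\|\bq\|_\infty\ge1+\eta-C\rho$, so we may assume $\|\bq\|_\infty\le1+\eta$. This assumption has three consequences.

First, \eqref{basic} gives $1-t/K\ge(1-\eta)^2/(1+\eta)^2\ge1-4\eta$. Thus $t\le4\eta K$.

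Second, $\bv$ is nearly flat. Indeed, $\bv$ is positive on $\cT_t$ and $\bq$ vanishes elsewhere, so
\[
(1-\delta)K\le\bv^*\bq\le(1+\eta)\sum_{k\in\cT_t}v_k.
\]
Also $|\sum_{k\in\cS_t}v_k|\le\delta K$ by \eqref{basic}. Hence $\|\bv-\one\|^2=2K-2\Re\sum_kv_k\le6\eta K$. Write
\[
\bq=\bv+\bz+\bff,\qquad\bff=(\bG-\bI)(\bv-\one).
\]
Then $\|\bff\|^2\le6\eta K\delta^2$, so at most $6\eta K$ coordinates have $|f_k|>\delta$.

Third, let $b=\sqrt K\min_{k\in\cU}x_k/\|\bw_t\|$. Then $v_k\ge b$ on $\cT_t\cap\cU$, and $0<v_k\le b$ on $\cT_t\setminus\cU$. Since $\|\bv_\cU\|\le\|\bq_\cU\|+\delta\sqrt K$,
\begin{align*}
K=\|\bv\|^2&\le\big((1+\eta)\sqrt n+\delta\sqrt K\big)^2+\delta^2K+(K-n)b^2\\
&\le n+3\eta n+6\delta K+(K-n)b^2.
\end{align*}
Here $n\le2K/h^2\le K/2$ and $\eta n\le\rho K$. Therefore $b\ge1-C\rho$.

Lemma \ref{L4}(b) supplies more than $10\eta K$ indices. By the first two consequences, one of them lies in $\cT_t$ and has $|f_k|\le\delta$. For this index, $\Re q_k\ge b+\eta-C\rho-\delta$, which proves \eqref{gain}.

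\emph{Step 2: one iteration.} Put $\bo_t=\bg_t/\gamma_t$, so that $\|\bo_t\|_\infty=1$. By \eqref{basic}, $\|\bw_t/\gamma_t\|\le2\sqrt K$ and $\|\bo_t-\bw_t/\gamma_t\|\le2\delta\sqrt K$. Lemma \ref{L3} then gives
\[
\hat\Phi(\lambda_K\bw_t/\gamma_t)\le\Phi(\lambda_K\bo_t)+C\rho/K.
\]
Apply Lemma \ref{L1}(a) to $\br_t/\gamma_t$ with $\gamma=1$ and $\lambda=\lambda_K$. Its prefactor is at most $C\sqrt L$. Using Lemma \ref{L2}(b), $\lambda_K\ge2/K$, and $M\rho/K=u\sqrt L$, we obtain
\begin{equation}\label{one}
-\ln p_t\ge MR_K+\max\{c,1-C/K\}\,L\Big(1-\frac{\|\bo_t\|^2}K\Big)-Cu\sqrt L.
\end{equation}
This uses only $\cD$. By \eqref{gain} and $\eta^2\le\rho$, we further have $\|\bo_t\|^2\le K(1-2\eta+C\rho)$. Since $\eta/K\le\rho$,
\begin{equation}\label{single}
-\ln p_t\ge E_0-Cu\sqrt L,\qquad E_0\triangleq MR_K+2h\sqrt L.
\end{equation}

\emph{Step 3: all iterations.} We show that
\begin{equation}\label{upper}
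-\ln p\ge E_0-Cu\sqrt L\qquad\text{if }\ln K\le4MR_K.
\end{equation}
For $K\le L$, this follows from \eqref{single} by a union bound. Let $K>L$. Then $MR_K\le L+C$, so $K\le Ce^{4L}$ and $E_0\le2L$. As in \cite{FR}, we exploit the orthogonal increments of the residuals, with chaining in place of Brownian motion.

Call $t$ \emph{easy} if $\gamma_t^2\ge7\|\br_t\|^2/K$. By \eqref{gauss}, the easy iterations contribute at most $CK\sqrt Le^{-7L}\le Ce^{-2L}$ to $p$.

Divide $\{0,\ldots,K-1\}$ into at most $L+1$ blocks of at most $\lceil K/L\rceil$ consecutive indices. Consider a block with an index that is not easy, and let $t$ be the first such index. For $t'\ge t$ in the block, \eqref{proj} gives
\[
\|\br_t-\br_{t'}\|^2\le\frac{K\gamma_t^2}{L(1-\delta)}\le D^2\triangleq\frac{8\|\br_t\|^2}L.
\]
Thus $(1+\delta)\|\bw_{t'}\|^2\ge\|\br_{t'}\|^2\ge(1-8/L)\|\br_t\|^2$, and \eqref{gain} yields
\[
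\sqrt M\gamma_{t'}\ge(\sqrt L+h-Cu)\|\br_t\|.
\]

By the identity in \eqref{proj}, these residuals form a set of diameter at most $D$, with covering numbers $\mathcal N(\varepsilon)\le1+D^2/\varepsilon^2$. Dudley's inequality \cite[Theorem 8.1.6]{V} applies to a process on this set whose increments have sub-Gaussian norm at most $C\|\br-\br'\|$. It bounds the oscillation by $C(\int_0^D\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+sD)$, except with probability $2e^{-s^2}$. Apply it to the real and imaginary parts of $\sqrt M\ba^*\br$, with $s=\sqrt{2L}$. Except with probability $4e^{-2L}$,
\[
\max_{t'}\sqrt M|\ba^*(\br_{t'}-\br_t)|\le CD\sqrt L\le C\|\br_t\|.
\]
In that case, $|\ba^*\br_{t'}|\ge\gamma_{t'}$ for some such $t'$ forces $\sqrt M|\ba^*\br_t|\ge(\sqrt L+h-Cu)\|\br_t\|$. By \eqref{gauss}, this has probability at most $\exp(-L-2h\sqrt L+Cu\sqrt L)$. Summing over the blocks proves \eqref{upper}.

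\emph{Step 4: a hard iteration for flat signals.} Let $\bx=\one$, so that $\bg_0=\one+\bz$, and assume the conclusion of Lemma \ref{L4}(a). Put $s=\lceil K/\kappa\rceil$. By \eqref{proj},
\[
\sum_{t<s}\gamma_t^2\le\|\br_0\|^2-\|\br_s\|^2\le\frac{\|(\one+\bz)_{\cS_s}\|^2}{1-\delta}\le\frac{s(1+\eta+3\rho)^2}{1-\delta}.
\]
Hence some $t<s$ has $\gamma_t\le\gamma\triangleq1+\eta+C\rho$. If $\kappa=K$, then $t=0$, and otherwise $t<K/\sqrt L$. In both cases $t\le\rho K$.

By \eqref{basic}, $K/2\le\|\bw_t\|^2\le2K$, and $\bw_t$ is within $\delta\sqrt{2K}$ of the indicator vector of $\cT_t$. Lemma \ref{L3} and the upper bound in Lemma \ref{L2}(b) give $|\hat\Phi(\lambda\bw_t)-F(\lambda)|\le C\rho/K$ on $[0,2\lambda_K]$. On this interval,
\[
H(\lambda)\triangleq\lambda\gamma-\hat\Phi(\lambda\bw_t)\le R_K-cK(\lambda-\lambda_K)^2+\lambda\eta+C\rho/K,
\]
while $H(\lambda_K)\ge R_K-C\rho/K$. As $\eta$ and $\rho$ are small, $H(\lambda_K)$ exceeds the values at both endpoints. So $H$ has an interior maximizer $\hat\lambda$, and
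\[
H(\hat\lambda)\le R_K+\lambda_K\eta+C(\eta^2+\rho)/K\le R_K+(2\eta+C\rho)/K.
\]

Apply Lemma \ref{L1}(b) to $\br_t$ with $\beta=2K\ge\|\bw_t\|_1\ge\sqrt M\|\br_t\|_\infty$. Since $\hat\lambda\beta\le C$, the values of $\varphi''$ that enter $\Lambda''(\hat\lambda)$ lie in $[c,1]$. Therefore $\sigma^2\asymp M\|\br_t\|^2\asymp LK^2$, and $\sigma\ge25\beta$ by \eqref{standing}. We get $p_t'\ge cL^{-1/2}e^{-MH(\hat\lambda)}$, and so
\begin{equation}\label{lower}
-\ln p_t'\le E_0+Cu\sqrt L.
\end{equation}

\emph{Step 5: conclusion.} Write $\ell=\ln N$, $h_N=\sqrt{\ln\min\{K,\sqrt\ell\}}$, and $X=\sqrt{MR_K}$. Then $h_N\le\sqrt\ell/2$. By Lemma \ref{L2}, $\sqrt L\le X\le(1+C/K)\sqrt L$, so
\[
|E_0-(X+h)^2|\le C\sqrt L.
\]
Let $C_2$ be a large absolute constant, chosen after $C_0$.

Suppose $\Delta\ge C_2u$. Then $X\ge\sqrt\ell/2+C_2u$, which gives both \eqref{standing} and $\ln K\le4MR_K$. It also gives $L\ge c\ell$, whence $h\ge h_N-C$. Thus $X+h\ge\sqrt\ell+C_2u/2$, and $(X+h)^2-\ell\ge C_2u\sqrt L/2$. By \eqref{upper}, $Np\le e^{-u^2}$ outside an event of probability $Ce^{-u^2}$. By \eqref{oracle}, $\Pr(\SSD)\ge1-Ce^{-u^2}$.

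Suppose instead that $\Delta\le-C_2u$, that \eqref{standing} holds, and that $\bx$ is flat. Then $L\le X^2\le\ell$, so $h\le h_N$ and $\ell-(X+h)^2\ge C_2u\sqrt L$. By \eqref{lower} and $N-K\ge N/2$, we have $(N-K)\max_tp_t'\ge u^2$ outside an event of probability $Ce^{-u^2}$. By \eqref{oracle}, $\Pr(\SSD)\le Ce^{-u^2}$.

Taking $u^2=\ln(C/\epsilon)$ proves (a) and (b). For large $N$, apply (b) with $(1-\epsilon)/2$ in place of $\epsilon$, at the largest $M$ that meets its condition on $\Delta$. Its other condition then holds, because $M/K\asymp\ell$. Together with (a), this gives $\sqrt{M_{\min}R_K}=\sqrt\ell-h_N+O_\epsilon(1)$. Squaring, and using $1/R_K=K+O(1)$, $h_N\le K$, and $h_N^2\le\sqrt\ell$, yields \eqref{main}.
\end{proof}

\section{Proof of Theorem \ref{T2}}\label{A6}
\begin{proof}
We keep the notation of Appendix \ref{A5}. Constants may now depend on $K$, and $O_P$ denotes a bound in probability. Take any sequence of signals, scaled to have positive entries with maximum $1$, and put $\bd=\sqrt M(\one-\bx)$. By passing to subsequences, we may assume that $\|\bd\|\to\infty$ or that $\bd$ converges.

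Since \eqref{one} holds for every fixed $u$ and all large $M$,
\[
-\ln p_t\ge MR_K+cM(K-\|\bo_t\|^2)-O_P(\sqrt M).
\]
For $t\ge1$, we have $\|\bo_t\|^2\le K-1$, so $Np_t\to0$ in probability. For $t=0$, we have $\bo_0=\bx+O_P(M^{-1/2})$, so $\sqrt M(K-\|\bo_0\|^2)\ge\|\bd\|_1-O_P(1)$. If $\|\bd\|\to\infty$, then $Np_0\to0$ in probability as well, and the error probability tends to zero.

Now let $\bd$ converge, and let $\bar d$ be the average of its entries. Put $H(\lambda)=\lambda\gamma_0-\hat\Phi(\lambda\bx)$. The function $\hat\Phi$ is an average of $M$ independent, identically distributed smooth functions. Their derivatives of each order are uniformly bounded on compact sets. By symmetry, each partial derivative of $\Phi$ at $\lambda_K\one$ in a real coordinate equals $F'(\lambda_K)/K=1/K$. Taylor expansion and the central limit theorem therefore give
\begin{align*}
\gamma_0&=\max_k\big\{\Re(\bG\one)_k-d_k/\sqrt M\big\}+O_P(1/M),\\
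\hat\Phi(\lambda_K\bx)&=\hat\Phi(\lambda_K\one)-\lambda_K\bar d/\sqrt M+O_P(1/M),\\
H'(\lambda_K)&=O_P(M^{-1/2}).
\end{align*}
With probability tending to one, $-H''\asymp1$ on $[0,2\lambda_K]$ and $H$ has an interior maximum, whose value is $H(\lambda_K)+O_P(1/M)$. By Lemma \ref{L1}(a) and (b), with $\beta=K$, both $-\ln p_0$ and $-\ln p_0'$ equal $MH(\lambda_K)+O_P(\ln M)$.

The vector with entries $\lambda_K\Re(\bG\one)_k-\hat\Phi(\lambda_K\one)$ is an average of $M$ independent copies of $(\iota_1,\ldots,\iota_K)$. Let $\bv=\lim\lambda_K(\bd-\bar d\one)$. The multivariate central limit theorem gives
\[
\frac{MH(\lambda_K)-\ln N}{\sqrt M}\ \xrightarrow{\ \rm d\ }\ \max_k(Z_k-v_k)-\tau.
\]
Each $\iota_k$ is a continuous function of the phases, has positive mean, and vanishes where $W=0$. So each $Z_k$ has positive variance, and the limit has no atoms. By \eqref{oracle}, the error probability tends to
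\[
P(\bv)\triangleq\Pr(Z_k\le\tau+v_k\text{ for all }k).
\]

Every Gaussian law $\nu$, including a degenerate one, is log-concave: $\nu(\theta E+(1-\theta)E')\ge\nu(E)^\theta\nu(E')^{1-\theta}$ for convex sets $E,E'$ and $0<\theta<1$ \cite{Prekopa}. Hence $P$ is log-concave. It is also invariant under permutations of the coordinates. The average of all permutations of $\bv$ is $\mathbf 0$, so $P(\bv)\le P(\mathbf 0)=\Psi_K(\tau)$. Flat signals have $\bv=\mathbf 0$. This proves the first assertion.

The distribution function $\Psi_K$ is continuous, log-concave, and everywhere less than $1$. It is therefore strictly increasing where it is positive, and $\tau_\epsilon$ is unique. The quantity $\tau(M)=(\ln N-MR_K)/\sqrt M$ decreases in $M$. Where $\tau(M)\to-\infty$, the worst-case error tends to zero by Theorem \ref{T1}(a). Where $\tau(M)$ stays bounded, the first assertion applies along subsequences. Hence $\tau(M_{\min})\to\tau_\epsilon$, which is \eqref{fixedK}.
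\end{proof}

\section{Proof of Theorem \ref{T3}}\label{A7}
\begin{proof}
Let $\nu$ be the least eigenvalue of $\bG$. Since $\br_t$ lies in the range of $\bB$, we have $\gamma_t^2\ge\|\bB^*\br_t\|^2/K\ge\nu\|\br_t\|^2/K$. Lemma \ref{L1}(c) with $\theta=\ln2$, Markov's inequality, and a union bound give
\[
p\le4K\,2^{-M\nu/K}\le4K\operatorname{tr}2^{-M\bG/K},
\]
which is trivially true if $\nu=0$. The matrix $M\bG/K$ is a sum of $M$ independent rank-one orthogonal projections $\boldsymbol\Pi_m$, one for each row, with mean $\bI/K$. Thus $\E\,2^{-\boldsymbol\Pi_m}=(1-\frac1{2K})\bI$.

The Golden--Thompson inequality states that $\operatorname{tr}e^{\mathbf X+\mathbf Y}\le\operatorname{tr}(e^{\mathbf X}e^{\mathbf Y})$ for Hermitian matrices. Applying it one row at a time, as in \cite{AW}, gives $\E\operatorname{tr}2^{-M\bG/K}\le K(1-\frac1{2K})^M$. The theorem follows from \eqref{oracle}.
\end{proof}

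\begin{thebibliography}{13}
\bibitem{Duan} Q. Duan, T. Kim, L. Dai, and E. Perrins, ``Coherence statistics of structured random ensembles and support detection bounds for OMP,'' arXiv:1909.07616, 2019.
\bibitem{TG} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 12, 2007.
\bibitem{Joseph} A. Joseph, ``Variable selection in high dimensions with random designs and orthogonal matching pursuit,'' arXiv:1109.0730, 2011.
\bibitem{Wen} J. Wen, R. Zhang, and W. Yu, ``Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery,'' arXiv:2008.05071, 2020.
\bibitem{FR} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' \emph{IEEE Trans. Signal Process.}, vol. 60, no. 3, 2012.
\bibitem{Su} W. J. Su, ``When is the first spurious variable selected by sequential regression procedures?'' \emph{Biometrika}, vol. 105, no. 3, 2018.
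\bibitem{Ganti} A. Ganti, A. Lapidoth, and \.I. E. Telatar, ``Mismatched decoding revisited: General alphabets, channels with memory, and the wide-band limit,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 7, 2000.
\bibitem{Jin} Y. Jin, Y.-H. Kim, and B. D. Rao, ``Support recovery of sparse signals,'' arXiv:1003.0888, 2010.
\bibitem{Scarlett} J. Scarlett, A. Martinez, and A. Guill\'en i F\`abregas, ``Mismatched decoding: Error exponents, second-order rates and saddlepoint approximations,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{AW} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 3, 2002.
\bibitem{BE} I. G. Shevtsova, ``An improvement of convergence rate estimates in the Lyapunov theorem,'' \emph{Doklady Math.}, vol. 82, no. 3, 2010.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
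\bibitem{Prekopa} A. Pr\'ekopa, ``Logarithmic concave measures with application to stochastic programming,'' \emph{Acta Sci. Math. (Szeged)}, vol. 32, 1971.
\end{thebibliography}
\end{document}
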